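\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hV}{\widehat V}
\newcommand{\hW}{\widehat W}
\DeclareMathOperator{\clip}{clip}

\title{Planning with Persistent Stochastic Action Sets\\ in Fully Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MDPs with stochastic action sets are tractable when the available set is redrawn independently at each stage. In applications, availability persists. The value function then depends on a high-dimensional exogenous state, and decision lists are no longer optimal. We show that near-optimal planning nevertheless remains fully polynomial. Let availability be an arbitrary function of an observed $d$-dimensional Gaussian autoregression with relaxation time $\tau$. For $n$ states, $m$ actions and effective horizon $H$, we compute an $\eps$-optimal policy in time $2^{\tilde O(\tau^2)}(nmdH/\eps)^{O(1)}$, with an absolute constant in the last exponent. We assume no smoothness, no convexity and no mixing of the controlled states, and we show that a factor $2^\tau$ is unavoidable. For on/off Markov chains and weakly coupled dynamic Bayes nets, we obtain time $(nmdH/\eps)^{O(\tau\log\log m)}$.
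\end{abstract}

\section{Introduction}

Boutilier et al.~\cite{sas} introduced MDPs with stochastic action sets (SAS-MDPs) for problems in which an outside process decides which actions can be used. Ads become ineligible when budgets are throttled, and roads close. Their polynomial-time algorithms rest on the assumption that the available set is independent of the past. Under that assumption one can average the set out and keep a single value per base state.

A campaign that is throttled now, however, is likely to be throttled a moment later. Once availability has memory, its present configuration predicts which actions will be usable downstream. A planner then faces an exponentially large or continuous state space together with a long horizon. Dynamic programming is exponential in the dimension, and sparse sampling is exponential in the horizon. Short memory does not obviously remove the difficulty. To reach accuracy $\eps$, one must account for about $\tau\log(1/\eps)$ stages, and sampling each of them accurately takes quasi-polynomial time even when the relaxation time $\tau$ is constant.

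We show that the polynomial guarantee survives. Specifically, we: (a) give a planner for availability driven by a Gaussian autoregression, whose running time is a function of $\tau$ times a fixed polynomial in the base MDP size, the dimension, the horizon and $1/\eps$; (b) give a planner for on/off chains that, at fixed $\tau$, is fully polynomial for boundedly many actions and loses a factor $\log\log m$ in the exponent in general; and (c) show that exponential dependence on $\tau$ is necessary in (a), and that the problem is harder if the agent sees availability only at its own state. Result (a), Theorem~\ref{thm:main}, is our main theorem. It extends to any finite MDP whose rewards and transitions are arbitrary functions of the autoregression.

The proof has three steps. First, at the end of a window of logarithmic length the exogenous process has forgotten its starting point. A single table of terminal values therefore serves all starting points, and the costs of successive windows add instead of multiplying. Second, a multilevel estimator solves a window with only polylogarithmic branching per stage, apart from a polynomial overall factor. The resulting tree is still superpolynomial. Third, we show that continuation values have only low-order interactions among old innovations, however discontinuous the problem is. Most of the tree can then be replaced by signed combinations of a few of its nodes. These combinations amplify errors, but we use them rarely enough that the total amplification is polynomial.

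\section{MDPs with Persistent Action Sets}

We define the model and then give a small example of what persistence changes.

\subsection{The Model}

The \emph{base MDP} has $n$ states $S$, $m$ actions $B$, rewards $r^a_s\in[0,1]$, transition probabilities $P^a_{s,s'}$ and discount $\gamma<1$. Put $H=1/(1-\gamma)$. We multiply all values by $1-\gamma$, so that they lie in $[0,1]$.

Availability is governed by a \emph{driver}
\[
X_0=x_0,\qquad X_{t+1}=g(X_t,Z_{t+1}),
\]
whose \emph{innovations} $Z_t$ are i.i.d.\ and independent of the base transitions. At stage $t$ the agent observes $(s_t,X_t)$ and chooses an action from a nonempty set $A_{s_t}(X_t)\subseteq B$. The map $x\mapsto(A_s(x))_{s\in S}$ is any measurable function and is given by an oracle. We consider two kinds of driver. Each has a known integer \emph{relaxation time} $\tau\ge1$.

A \emph{Gaussian driver} has $X_t\in\R^d$ and
\[
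X_{t+1}=MX_t+Z_{t+1},\qquad Z_t\sim N(0,I),\qquad
\|M^j\|_{\rm op}\le e^{-j/\tau}\ \text{ for all }j\ge\tau .
\]
Every stable vector autoregression of order one with nondegenerate Gaussian noise has this form after a change of coordinates. For instance, each action may be available when a mean-reverting score exceeds a threshold, with any correlation among the scores. The case $M=0$ gives the SAS-MDPs of~\cite{sas}, with arbitrary availability distributions.

A \emph{binary driver} has $X_t\in\{0,1\}^d$, innovations uniform on $[0,1]^d$, and $g(x,z)_i=\mathbf 1[z_i\le\phi_i(x)]$ for known functions $\phi_i$. Let $C_{ij}$ be the largest change in $\phi_i$ caused by flipping bit $j$. We require $\sum_jC_{ij}\le1-1/\tau$ for all $i$. This covers independent two-state chains with autocorrelation at most $1-1/\tau$ in absolute value.

A \emph{planner} is a randomized algorithm that, after preprocessing, computes an action from $(t,s_t,X_t)$. It is \emph{$\eps$-optimal}, for $0<\eps\le1/2$, if from every $s_0$ its expected value is within $\eps$ of the optimum. The expectation includes the planner's randomness. Our time bounds cover both the preprocessing and each decision. Arithmetic operations, oracle calls, evaluations of $\phi_i$ and scalar samples have unit cost. Throughout,
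\[
\lambda=3+\ln(nmdH/\eps),
\]
so ``fully polynomial'' means $e^{O(\lambda)}$. All implied constants are absolute.

\subsection{Example}

At state $s$, two actions are always available and lead to states $s_1$ and $s_2$. At $s_i$, a prize can be collected if the score $X^i$ is positive. The two scores are independent, stationary, centered Gaussian autoregressions with autocorrelation $\rho\ge0$.

A decision list always makes the same choice at $s$ and wins with probability $1/2$. Heading toward the larger score wins with probability $1/2+\arcsin(\rho/\sqrt2)/\pi$. Thus, for every $\rho>0$, the best action at $s$ depends on the availability of actions elsewhere. In a larger MDP it can depend on every coordinate of the driver.

\subsection{Related Work}

For availability that is independent over time, planning is treated in~\cite{sas}, and sharp learning rates are obtained in~\cite{chenzhang,plapac}. Drago et al.~\cite{drago} show that general Markovian availability makes learning exponentially harder. Exact routing on graphs whose edges have memory is \#P-hard~\cite{ogier,akrida}. Pla et al.~\cite{plalook} study near-optimal planning when transitions are revealed a fixed number of stages ahead, a setting in which memory ends after a constant time.

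Several general methods avoid dependence on the size of the state space. Sparse sampling~\cite{kmn} is exponential in $H$. The multilevel method of Beck et al.~\cite{beck} is polynomial in $1/\eps$, with an exponent that depends on the discount. Rust's random grids~\cite{rust} need regular transition densities, and for our drivers the relevant constants are exponential in $d$. Goldberg and Chen~\cite{goldberg} solve $T$-stage optimal stopping for arbitrary processes in time $e^{O(\eps^{-2})}T^{O(1/\eps)}$. Recent methods for convex and packing problems~\cite{zhang,cetin} are also exponential in a power of $1/\eps$. These last results allow more general processes than we do. We know of no earlier planner for our drivers that is polynomial in $d$, $H$ and $1/\eps$ together.

We use several known tools. Forgetting under shared innovations is the idea behind coupling from the past~\cite{propp}. The estimator of Section~\ref{sec:ml}, without interpolation, adapts multilevel Monte Carlo~\cite{giles} and its recursive forms~\cite{hutz,beck}. The formula of Section~\ref{sec:int} is the anchored decomposition from high-dimensional integration~\cite{kuo}. Our contribution is to run this interpolation inside the nonlinear multilevel recursion, and to chain the resulting solvers through tables. The exponential lower bound combines the sum-check protocol~\cite{lfkn} with the query hardness of polynomial summation~\cite{aw,juma}.

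\section{A Windowed Reformulation}

In this section we reduce planning over any horizon to an estimation problem of logarithmic depth.

\subsection{The Embedded MDP}

The pairs $(s,x)$ are the states of an ordinary MDP. For $w\in[0,1]^S$, define the backup $F_x(w)\in[0,1]^S$ by
\[
F_x(w)(s)=\max_{a\in A_s(x)}\Big[(1-\gamma)r^a_s+\gamma\sum_{s'}P^a_{s,s'}w(s')\Big].
\]
It satisfies $\|F_x(w)-F_x(w')\|_\infty\le\gamma\|w-w'\|_\infty$. The vectors of optimal values and continuation values obey
\[
V^*(x)=F_x(W^*(x)),\qquad W^*(x)=\E\,V^*(g(x,Z)).
\]
Without persistence, $W^*$ is constant. With it, $W^*$ is a function of $d$ variables.

\subsection{The Windowed MDP}

A \emph{history} is a sequence $h=(z_1,\dots,z_j)$ of innovations, and we call its positions \emph{slots}. A \emph{random history} has independent entries with the law of $Z$. Let $x\circ h$ be the driver state reached from $x$ under $h$.

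Fix a length $L\ge2$, a starting point $x$, a \emph{reference point} $y$, and a terminal function $f$ from driver states to $[0,1]^S$. The \emph{windowed MDP} has values
\begin{equation}\label{eq:window}
V_L(h)=f(y\circ h),\qquad W_j(h)=\E\,V_{j+1}(h,Z),\qquad V_j(h)=F_{x\circ h}(W_j(h))
\end{equation}
for $0\le j<L$. Availability inside the window evolves from $x$, while the terminal value is read as though the driver had started at $y$. We want to estimate the vector $W_0$.

For a history $h$ of length $L-1$, let $\Delta(x,y,h)$ be the total variation distance between the laws of $g(x\circ h,Z)$ and $g(y\circ h,Z)$. For $j\ge\tau$, put $\theta_j=\sqrt{2\tau}\,e^{-j/\tau}$. A Gaussian driver satisfies
\begin{equation}\label{eq:theta}
\sum_{i\ge j}\|M^i\|_{\rm op}^2\le\theta_j^2 .
\end{equation}
As reference points we take $y_t=M^tx_0$ for a Gaussian driver and $y_t=x_0$ for a binary one. Let $\Delta_L=\sup_t\E\,\Delta(X_t,y_t,h)$, where $h$ is a random history independent of $X_t$.

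\begin{lemma}\label{lem:forget}
For a Gaussian driver and $L\ge\tau$, we have $\Delta_L\le\sqrt d\,\theta_L$. For a binary driver, $\Delta_L\le d\,e^{-(L-1)/\tau}$.
\end{lemma}
\begin{proof}
In the Gaussian case, the two laws have identity covariance and their means differ by $M^L(X_t-y_t)$. Their distance is at most the length of this vector. Its expected squared length is $\sum_{i<t}\|M^{L+i}\|_F^2\le d\theta_L^2$.

In the binary case, run two copies with the same innovations. If $\pi_j$ is the probability that they differ in bit $j$, then one stage later they differ in bit $i$ with probability at most $\sum_jC_{ij}\pi_j\le(1-1/\tau)\max_j\pi_j$. Iterate, and take a union bound over the bits.
\end{proof}

\subsection{Planning from Tables}

A \emph{$(q,\delta)$-solver} first draws a random seed and lists a set $Q$ of histories of length $L$, without looking at $x$, $y$ or $f$. Given $x$ and the values $f(y\circ h)$ for $h\in Q$, it then returns a vector $\hW\in[0,1]^S$. Each of the two phases takes time at most $q$. For every fixed $x,y,f$, the output must satisfy $\E\|\hW-W_0\|_\infty\le\delta$.

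\begin{lemma}\label{lem:tables}
Let $\delta=\eps/(8H^2)$. If $\Delta_L\le\delta$ and there is a $(q,\delta)$-solver, then there is an $\eps$-optimal planner with running time $q^2L\,e^{O(\lambda)}$.
\end{lemma}
\begin{proof}
Choose $T=O(H\ln(H/\eps))$ with $(2T+1)\gamma^T\le\eps/2$, and put $f_t=0$ for $t\ge T$. For $t=T-1,\dots,0$, draw an independent seed with query set $Q_t$, and store the table
\[
\big(f_{t+L}(y_t\circ h)\big)_{h\in Q_t}.
\]
Let $\hW_t(x)$ be the solver's output with this seed and table, and let $f_t(x)=F_x(\hW_t(x))$. The table does not depend on $x$. Evaluating $f_t$ anywhere therefore costs one run of the solver and one backup, with no call to a later solver. All tables together need at most $Tq$ such evaluations. At stage $t<T$, the planner takes an action that attains the maximum in $F_{X_t}(\hW_t(X_t))(s_t)$. Afterwards it takes any available action.

To bound the error, compare $W_0$ in \eqref{eq:window} with $W^*(x)$ in two steps. Replacing $f(y\circ h)$ by $f(x\circ h)$ changes $W_{L-1}$ by at most $\Delta(x,y,\cdot)$. Replacing $f$ by $V^*$ then turns $W_0$ into $W^*(x)$. By the contraction property, with $h$ and $h'$ random histories of lengths $L-1$ and $L$,
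\[
\|W_0-W^*(x)\|_\infty\le\E\,\Delta(x,y,h)+\gamma^{L-1}\E\|(f-V^*)(x\circ h')\|_\infty .
\]
Put $u_t=\gamma\,\E\|\hW_t(X_t)-W^*(X_t)\|_\infty$ for $t<T$, and $u_t=1$ otherwise. Then $\E\|(f_t-V^*)(X_t)\|_\infty\le u_t$. The seed for stage $t$, the function $f_{t+L}$ and the driver are independent. Hence $u_t\le2\delta+\gamma^Lu_{t+L}$ for $t<T$, and by induction $u_t\le2\delta H+\gamma^{T-t}$.

At every base state, the optimal Q-value of the chosen action is within $2\gamma\|\hW_t(X_t)-W^*(X_t)\|_\infty$ of the best available one. The law of $X_t$ does not depend on the policy. The expected loss is therefore at most
\[
\sum_{t<T}2\gamma^tu_t+\gamma^T\le4\delta H^2+(2T+1)\gamma^T\le\eps. \qedhere
\]
\end{proof}

From now on $\delta=\eps/(8H^2)$. Using sparse sampling as the solver would give running time $e^{O(\tau\lambda(\lambda+\ln\tau))}$. The next two sections construct better solvers.

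\section{Multilevel Value Iteration in the Windowed MDP}\label{sec:ml}

We use many samples for coarse estimates and few samples for the corrections to them.

\subsection{Multilevel Value Iteration}

Fix integers $K\ge16$ and $J\ge1$ and a real $p\ge2$, and put $\beta=K^{-1/4}$. Draw independent innovations $\zeta_{j,u}$ for $1\le j\le L$ and $1\le u\le K^J$. For a possibly random function $Y$ from histories of length $j$ to $\R^S$, define
\[
\|Y\|=\max_{s\in S}\big(\E|Y(h)(s)|^p\big)^{1/p},
\]
where $h$ is a random history independent of $Y$.

At each step $1\le j<L$ we allow a linear operator $I_j$. These operators are independent of one another and of the $\zeta$'s. Each is either the identity or a \emph{$(\Lambda,\alpha)$-interpolator}, by which we mean an operator
\[
(I_jY)(h)=\sum_rc_r\,Y(\sigma_r(h))
\]
with three properties. The coefficients are deterministic and $\sum_r|c_r|\le\Lambda$. Each $\sigma_r$ is a random map such that, for an independent random history $h$, $\sigma_r(h)$ is again a random history. Finally, $\|I_jW_j-W_j\|\le\alpha$.

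Put $\hV_j^0=0$ for all $j$. For \emph{levels} $1\le\ell\le J$, put $\hV_L^\ell=V_L$ and define, backward in $j$,
\begin{align}
\hW_j^\ell(h)&=\sum_{i=1}^{\ell}\frac1{K^{\ell-i+1}}\sum_{u=1}^{K^{\ell-i+1}}
\big(\hV_{j+1}^i-\hV_{j+1}^{i-1}\big)(h,\zeta_{j+1,u}),\label{eq:ml}\\
\hV_j^\ell(h)&=F_{x\circ h}\big(\clip\,(I_j\hW_j^\ell)(h)\big).\label{eq:backup}
\end{align}
Here $\clip$ projects each coordinate onto $[0,1]$. The output is $\clip\hW_0^J$.

\begin{lemma}\label{lem:error}
Suppose that at most $k$ of the operators are $(\Lambda,\beta^J)$-interpolators and the others are identities. Then
\[
\E\|\clip\hW_0^J-W_0\|_\infty\le nG\beta^J,\qquad
G=(\Lambda+1)^k\big[m^{1/p}(1+8\sqrt p\,\beta)\big]^L .
\]
\end{lemma}
\begin{proof}
We use two inequalities. First, for i.i.d.\ real variables $\xi_u$, symmetrization, Khintchine's inequality and the triangle inequality in $L^{p/2}$ give
\begin{equation}\label{eq:mz}
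\Big\|\frac1N\sum_{u\le N}\xi_u-\E\xi_1\Big\|_{L^p}\le2\sqrt{p/N}\,\|\xi_1\|_{L^p}.
\end{equation}
Second, Jensen's inequality gives, for every $x$,
\begin{equation}\label{eq:lip}
|F_x(w)(s)-F_x(w')(s)|^p\le\sum_{a\in B}\sum_{s'}P^a_{s,s'}|w(s')-w'(s')|^p .
\end{equation}
So a backup multiplies errors in our norm by at most $m^{1/p}$.

Suppose that $\|\hV_{j+1}^\ell-V_{j+1}\|\le c\beta^\ell$ for all $0\le\ell\le J$, where $c\ge1$. This holds for $j+1=L$ with $c=1$. The functions $\hV^i_{j+1}$ are independent of the samples $\zeta_{j+1,u}$. Condition on these functions and on $h$. The conditional mean of \eqref{eq:ml} telescopes to $\E_Z\hV_{j+1}^\ell(h,Z)$, which is within $c\beta^\ell$ of $W_j$ in norm.

The $i$th difference in \eqref{eq:ml} has norm at most $2c\beta^{i-1}$. Apply \eqref{eq:mz} conditionally and integrate the $p$th powers. With $r=\ell-i+1$, the $i$th average deviates from its conditional mean by at most
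\[
2\sqrt p\,K^{-r/2}\cdot2c\beta^{\ell-r}=4\sqrt p\,c\,\beta^{\ell+r}
\]
in norm. Summing over $r\ge1$ and using $\beta\le1/2$, we get
\[
\|\hW_j^\ell-W_j\|\le c'\beta^\ell,\qquad c'=(1+8\sqrt p\,\beta)\,c .
\]
If $I_j$ is an interpolator, each $\sigma_r(h)$ is a random history independent of $\hW_j^\ell$. Therefore
\[
\|I_j\hW_j^\ell-W_j\|\le\Lambda\|\hW_j^\ell-W_j\|+\beta^J\le(\Lambda+1)c'\beta^\ell .
\]
Clipping does not increase the error, and the backup costs a factor $m^{1/p}$. Level $0$ always has error at most $1$. This continues the induction, which ends with $\|\hW_0^J-W_0\|\le G\beta^J$. Summing over the $n$ coordinates proves the lemma.
\end{proof}

We always take the least $J\ge1$ with $nG\beta^J\le\delta$. Then
\begin{equation}\label{eq:KJ}
K^J=\beta^{-4J}\le K(nG/\delta)^4 .
\end{equation}

\subsection{The Complexity of Multilevel Value Iteration}

We evaluate \eqref{eq:ml} and \eqref{eq:backup} with memoization, identifying a history by the labels of its entries. The pattern of calls does not depend on $x$, $y$ or $f$, so a forward pass lists the query set $Q$.

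Let the \emph{rank} of $\zeta_{j,u}$ be the least $r\ge0$ with $u\le K^{r+1}$. A call that appends a sample of rank $r$ lowers the level by at least $r$. The ranks in any history we reach therefore sum to at most $J$. Give each sample the weight $(2K)^{-\text{rank}}$, and give a history the product of the weights of its entries. Then:
\begin{equation}\label{eq:weights}
\begin{gathered}
\text{every history reached has weight at least }(2K)^{-J},\\
\text{and the samples for one slot have total weight at most }2K.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:binary}
For a binary driver there is an $\eps$-optimal planner with running time $\exp\big(O(\tau\lambda\ln\ln(16m))\big)$. For fixed $\tau$ and $m$, it is polynomial in $n$, $d$, $H$ and $1/\eps$.
\end{theorem}
\begin{proof}
Take $L=1+\lceil\tau\ln(d/\delta)\rceil=O(\tau\lambda)$, so that $\Delta_L\le\delta$ by Lemma~\ref{lem:forget}. Use no interpolators. Take $p=\max(2,\ln m)$ and $K=\lceil16p^2\rceil$, which gives $G\le(5e)^L$. By \eqref{eq:weights}, at most $(2K)^{J+L}$ histories are reached at each step. Each evaluation of \eqref{eq:ml} combines $O(K^J)$ vectors. By \eqref{eq:KJ} and Lemma~\ref{lem:error}, we have a $(q,\delta)$-solver with $\ln q=O(\lambda+L\ln K)$. Apply Lemma~\ref{lem:tables}.
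\end{proof}

For example, discounted routing on a graph of bounded degree, with independent on/off edges of bounded relaxation time, has a fully polynomial approximation scheme with additive error.

\section{Interpolated Value Iteration in the Windowed MDP}\label{sec:int}

The factor $K^L$ is what keeps the preceding solver from running in a fixed polynomial time. We now remove it for Gaussian drivers.

\subsection{Interpolated Value Iteration}

Fix integers $D\ge\tau$ and $k\ge1$. At step $j$, call slot $i$ \emph{old} if $i\le j-D$, and \emph{recent} otherwise. Call a function \emph{$k$-simple} if it is a sum of functions that each depend on the recent slots and on at most $k$ old slots.

\begin{lemma}\label{lem:simple}
If $\theta_D\sqrt p\le1/2$, then for all $x,y,f$ and $j<L$ there is a $k$-simple function $U$ with $\|W_j-U\|\le(\theta_D\sqrt p)^k$.
\end{lemma}
\begin{proof}
For $h$ of length $j+1$, both $x\circ h$ and $y\circ h$ are fixed translates of $\sum_{i\le j+1}M^{j+1-i}z_i$. By \eqref{eq:window}, $V_{j+1}$ depends on $h$ only through this sum. Fix a base state $s$ and the recent slots, and collect the old slots into one standard Gaussian vector $\omega$. Then
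\[
W_j(h)(s)=\E_Z\,\varphi(Z+N\omega)
\]
for a measurable $\varphi$ with values in $[0,1]$. The matrix $N$ consists of the blocks $M^{j+1-i}$ for old $i$, so $\|N\|_{\rm op}\le\theta_D$ by \eqref{eq:theta}.

The vector $\eta=(I+NN^\top)^{-1/2}(Z+N\omega)$ is standard Gaussian, and its cross-covariance with $\omega$ has norm at most $\theta_D$. In the bases of a singular value decomposition, the coordinates of $\eta$ and $\omega$ form independent pairs with correlations $\rho_i\in[0,\theta_D]$, together with unpaired independent coordinates. Conditioning on $\omega$ sends the normalized Hermite polynomial $\mathrm{He}_\nu(\eta)$ to $(\prod_i\rho_i^{\nu_i})\mathrm{He}_\nu(\omega)$, or to zero if $\nu$ involves an unpaired coordinate. Since $|\varphi|\le1$, the degree-$r$ Hermite component of $W_j(\cdot)(s)$, as a function of $\omega$, has $L^2$ norm at most $\theta_D^r$.

By Gaussian hypercontractivity, a Hermite component of degree $r$ has $L^p$ norm at most $(p-1)^{r/2}$ times its $L^2$ norm~\cite[Theorem 5.10]{janson}. Let $U$ be the sum of the components of degree at most $k$. Each of its monomials involves at most $k$ old slots, so $U$ is $k$-simple. The remainder has $L^p$ norm at most $\sum_{r>k}(\theta_D\sqrt p)^r\le(\theta_D\sqrt p)^k$, for every $s$ and every value of the recent slots.
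\end{proof}

We never compute $U$, which may have $d^k$ coefficients. Instead, for step $j$ we draw a fresh independent \emph{default} innovation for each old slot. For a set $R$ of old slots, let $h^R$ be $h$ with every old slot outside $R$ replaced by its default. Define
\begin{equation}\label{eq:interp}
(I_jY)(h)=\sum_{|R|\le k}\ \sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,Y(h^{R'}),
\end{equation}
where $R$ ranges over sets of old slots.

\begin{lemma}\label{lem:interp}
If $\theta_D\sqrt p\le1/2$, then \eqref{eq:interp} is a $(\Lambda,\alpha)$-interpolator with $\Lambda+1=(3L)^k$ and $\alpha=(3L\theta_D\sqrt p)^k$.
\end{lemma}
\begin{proof}
There are at most $\sum_{i\le k}\binom Li2^i\le(2L+1)^k\le\Lambda$ terms, and each $h^{R'}$ is a random history.

Suppose $Y$ depends on the old slots only through a set $R_0$ of size at most $k$. The inner sum in \eqref{eq:interp} vanishes unless $R\subseteq R_0$. The remaining terms add up to $Y(h^{R_0})=Y(h)$ by M\"obius inversion. So $I_j$ fixes every $k$-simple function. With $U$ from Lemma~\ref{lem:simple},
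\[
\|I_jW_j-W_j\|\le\|I_j(W_j-U)\|+\|W_j-U\|\le(\Lambda+1)(\theta_D\sqrt p)^k. \qedhere
\]
\end{proof}

\emph{Interpolated value iteration} runs \eqref{eq:ml} and \eqref{eq:backup} on a window of length $L=kD$. It uses \eqref{eq:interp} when $j$ is a multiple of $D$, and the identity otherwise.

\subsection{The Complexity of Interpolated Value Iteration}

Interpolation makes branches of the recursion merge, because it overwrites almost all of their old slots with the same defaults.

\begin{lemma}\label{lem:count}
At each step, interpolated value iteration reaches at most
\[
2\,(L+1)^k\,(2K)^J\,(2K+k)^{2D+k}
\]
distinct histories.
\end{lemma}
\begin{proof}
We count the arguments of the $\hV^\ell_j$ and of the $\hW^\ell_j$ separately, which accounts for the factor $2$. In either case, let $j'$ be the last step at which \eqref{eq:interp} was applied along the chain of calls from the root, with $j'=0$ if there is none. Then $j-j'\le D$.

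At most $2D$ slots lie after position $j'-D$. Of the others, all but at most $k$ hold their default from step $j'$, and there are at most $(L+1)^k$ choices for the exceptional set. Given this set, at most $2D+k$ slots are undetermined. Each holds a sample or one of at most $k$ defaults for that slot.

Give defaults weight $1$. Replacing an entry by a default cannot lower the weight of a history, so \eqref{eq:weights} still holds. The histories just described have total weight at most $(L+1)^k(2K+k)^{2D+k}$, and each one reached has weight at least $(2K)^{-J}$.
\end{proof}

The exponent $L$ has thus been replaced by $2D+k$, at the price of multiplying errors by $(3L)^{k^2}$. We can afford both costs when $k$ is about $\sqrt\lambda$.

\begin{theorem}\label{thm:main}
For a Gaussian driver there is an $\eps$-optimal planner with running time
\[
\exp\Big(O\big(\lambda+\tau\sqrt\lambda\,\ln^2(\tau\lambda)\big)\Big)
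\ \le\ \exp\big(O(\tau^2\ln^4(2\tau))\big)\cdot\Big(\frac{nmdH}{\eps}\Big)^{O(1)} .
\]
\end{theorem}
\begin{proof}
For a large absolute integer constant $C$, set
\begin{gather*}
\kappa=\lceil\ln(\tau\lambda)\rceil,\qquad k=\big\lceil\sqrt{\lambda/\kappa}\,\big\rceil,\qquad D=C\tau k\kappa,\\
L=kD,\qquad p=\lceil L\lambda\rceil,\qquad K=(8L)^4p^2 .
\end{gather*}
Then $\max(\lambda,\kappa)\le k^2\kappa\le2(\lambda+\kappa)$. The logarithms of $\tau$, $L$, $p$ and $K$ are all $O(\kappa+\ln C)$, with implied constants independent of $C$.

\emph{Accuracy.} We have $m^{1/p}\le e^{1/L}$ and $8\sqrt p\,\beta=1/L$. With $\Lambda+1=(3L)^k$, this gives $G\le e^2(3L)^{k^2}$. By \eqref{eq:KJ},
\[
\ln(1/\beta^J)=O\big(\lambda+k^2(\kappa+\ln C)\big)=O\big(k^2(\kappa+\ln C)\big).
\]
On the other hand, $\theta_D=\sqrt{2\tau}\,e^{-Ck\kappa}$, so the $\alpha$ of Lemma~\ref{lem:interp} satisfies
\[
\ln(1/\alpha)\ge Ck^2\kappa-O\big(k(\kappa+\ln C)\big).
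\]
For $C$ large, both $\theta_D\sqrt p\le1/2$ and $\alpha\le\beta^J$ hold. Lemmas~\ref{lem:error} and~\ref{lem:interp} then show that the solver has expected error at most $\delta$. Also $L/\tau\ge C\max(\lambda,\kappa)$, so Lemma~\ref{lem:forget} gives $\Delta_L\le\delta$ for $C$ large. Fix such a $C$.

\emph{Time.} The quantities $\Lambda$, $(L+1)^k$ and $(2K)^J\le K^{2J}$ are all $e^{O(\lambda+\kappa)}$. Each evaluation of \eqref{eq:ml} or \eqref{eq:interp} combines $O(K^J+\Lambda)$ vectors. The remaining factor in Lemma~\ref{lem:count} has logarithm
\[
O(D\kappa)=O(\tau k\kappa^2)=O(\tau\sqrt\lambda\,\kappa^2).
\]
So we have a $(q,\delta)$-solver with $\ln q=O(\lambda+\tau\sqrt\lambda\,\kappa^2)$, and Lemma~\ref{lem:tables} gives the first bound.

For the second bound, if $\tau<\lambda^{1/4}$ then $\tau\sqrt\lambda\ln^2(\tau\lambda)=O(\lambda)$. Otherwise $\ln(\tau\lambda)\le5\ln\tau$, and $\tau\sqrt\lambda\ln^2\tau\le\lambda+\tau^2\ln^4\tau$.
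\end{proof}

The argument uses little about the way the driver enters the backup.

\begin{cor}
Theorem~\ref{thm:main} also holds when the rewards in $[0,1]$ and the transition probabilities are arbitrary measurable functions of $X_t$, supplied by the oracle.
\end{cor}
\begin{proof}
Only \eqref{eq:lip} changes. Its right side can be replaced by $\sum_{s'}|w(s')-w'(s')|^p$, which turns $m^{1/p}$ into $n^{1/p}\le e^{1/L}$.
\end{proof}

This includes optimal stopping and switching with bounded payoffs and any number of mean-reverting Gaussian factors.

\section{Lower Bounds}

The relaxation time cannot be moved into the polynomial factor of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
For every $\tau\ge2$, there are a base MDP and a Gaussian driver with relaxation time $\tau$ and $n,m,d,H=\tau^{O(1)}$ with the following property. Any planner that is $1/64$-optimal for every availability map makes at least $2^\tau$ oracle calls in the worst case.
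\end{theorem}

Our agent observes the driver, as an ad platform observes the status of its campaigns. Without persistence, it suffices to see the available set at the current state. With persistence, this \emph{local observation} model is harder. We use the multicolored clique problem, which asks whether a given $k$-partite graph has a clique with one vertex in each part. It is W[1]-hard~\cite{fellows}.

\begin{theorem}\label{thm:local}
Suppose that, under local observation, there is a planner running in time $e^{O(\lambda)}$ for stationary independent on/off chains with $\tau=2$ and $\gamma=1/2$. Then multicolored clique on $N$ vertices has a randomized algorithm with running time $2^{O(k)}N^{O(1)}$.
\end{theorem}

Both proofs are in the appendix.

\section{Concluding Remarks}

Independence over time is not needed for efficient planning with stochastic action sets. For Gaussian drivers of any fixed relaxation time, a near-optimal policy can be computed, stored and executed in time polynomial in the base MDP size, the dimension, the horizon and $1/\eps$. Tables of terminal values take over the role that the compressed MDP plays in~\cite{sas}. The polynomial has a large degree, and we do not propose the algorithm as a practical one.

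Three gaps remain. For binary drivers with many actions, we have not removed the factor $\log\log m$ from the exponent. For Gaussian drivers, the best dependence on the relaxation time lies between $2^{\Omega(\tau)}$ and $2^{\tilde O(\tau^2)}$. Finally, our lower bound uses a driver that is not reversible, and we do not know whether independent, slowly varying scores are as hard.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The driver.} Let $\F$ be a prime field of size between $16\tau$ and $32\tau$. Cut the real line into $|\F|$ intervals of equal Gaussian measure, and let $\chi:\R\to\F$ label them. Take $d=\tau$, $x_0=0$ and
\[
X^1_{t+1}=Z^1_{t+1},\qquad X^2_{t+1}=bX^1_t+Z^2_{t+1},\qquad X^j_{t+1}=X^{j-1}_t+Z^j_{t+1}\quad(3\le j\le\tau).
\]
Then $M^\tau=0$ for every $b$. The \emph{challenge} $c_t=\chi(X^1_t)$, for $t\ge1$, is uniform and independent of the past. For $j\ge2$, $X_\tau^j$ equals $bX^1_{\tau-j+1}$ plus noise that does not depend on $b$. Put
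\[
\tilde c(x)=\big(\chi(x^\tau/b),\dots,\chi(x^2/b),\chi(x^1)\big).
\]
For $b$ large, $\tilde c(X_\tau)=(c_1,\dots,c_\tau)$ with probability at least $7/8$.

\emph{The MDP.} The actions are the univariate polynomials over $\F$ of degree at most two, together with \emph{accept}, \emph{reject} and \emph{quit}. The availability map depends on a polynomial $\Phi$ in $\tau$ variables, of degree at most two in each.
\begin{itemize}
\item At the start state, \emph{quit} is available, as is each $u$ with $u(0)+u(1)=0$. Action $u$ leads to state $(1,u)$.
\item At $(i,u)$ with $i<\tau$, action $u'$ is available if $u'(0)+u'(1)=u(\chi(x^1))$. It leads to $(i+1,u')$.
\item At $(\tau,u)$, \emph{reject} is available, and \emph{accept} is available if $u(\chi(x^1))=\Phi(\tilde c(x))$.
\end{itemize}
Take $\gamma=\tau/(\tau+1)$, so that $\gamma^{\tau+1}\ge1/4$. The actions \emph{accept}, \emph{reject} and \emph{quit} lead to absorbing states with rewards $1$, $0$ and $\gamma^\tau/2$ per stage. All other rewards are zero. Quitting has value $\gamma^{\tau+1}/2$.

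\emph{The gap.} Let $\Sigma=\sum_{v\in\{0,1\}^\tau}\Phi(v)$ and $u_i^*(\cdot)=\sum_{v\in\{0,1\}^{\tau-i}}\Phi(c_1,\dots,c_{i-1},\cdot,v)$. If $\Sigma=0$, playing the $u_i^*$ reaches acceptance with probability at least $7/8$.

If $\Sigma=1$, the first polynomial played differs from $u_1^*$. Whenever $u_i\ne u_i^*$, we have $u_i(c_i)\ne u_i^*(c_i)$ except with probability $2/|\F|$, and for $i<\tau$ this forces $u_{i+1}\ne u^*_{i+1}$. Acceptance therefore has probability at most $2\tau/|\F|+1/8\le1/4$.

In either case, a wrong decision about quitting loses at least $1/16$. A $1/64$-optimal planner thus distinguishes $\Sigma=0$ from $\Sigma=1$ with probability at least $3/4$.

\emph{The oracle calls.} Each call is determined by one value of $\Phi$. On multilinear polynomials, the bilinear form $(\psi,\psi')\mapsto\sum_{v\in\{0,1\}^\tau}\psi(v)\psi'(v)$ has rank $2^\tau$, whereas evaluating $\psi\psi'$ at one point has rank one. So the functional $\Sigma$ is not a linear combination of fewer than $2^\tau$ evaluations. For uniformly random $\Phi$, it follows that $\Sigma$ stays uniform given any transcript of fewer than $2^\tau$ adaptive calls. Such transcripts have the same law under $\Sigma=0$ and under $\Sigma=1$, which proves the theorem. \qed

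\subsection{Proof of Theorem~\ref{thm:local}}

We may assume that every two parts of the graph are joined by some edge. For each vertex $v$, create an action $a_v$ governed by an independent stationary bit that flips with probability $1/4$ per stage. The action is available, when its bit is on, at just two states, $\mathit{look}_v$ and $\mathit{bet}_v$. The availability of all other actions is deterministic.

At stages $i=1,\dots,k$, the agent visits $\mathit{look}_{v_i}$ for a vertex $v_i$ of its choice in part $i$. Using $a_{v_i}$ there ends the process with no reward. A uniformly random pair of parts is then drawn. At stage $k+1$ the agent picks an edge between them, and a uniformly random endpoint $v$ of this edge is drawn. At stage $k+2$ the agent chooses between a sure reward $1/2$ at stage $k+3$ and a move to $\mathit{bet}_v$. There it earns $1$ if $a_v$ is available and $0$ otherwise. The process then ends.

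Suppose $v$ lies in part $i$. The best expected reward exceeds $1/2$ by $2^{-(k+4-i)}$ if $v=v_i$ and $a_v$ was seen to be available. Otherwise it equals $1/2$. Under every policy, each look finds its action available with conditional probability $1/2$. The expected final reward is therefore at most
\[
\frac12+\frac1{2k}\sum_{i=1}^k2^{-(k+4-i)},
\]
and a multicolored clique attains this bound.

Suppose there is no such clique. With probability $2^{-k}$ all the looks succeed, and then with probability at least $k^{-2}$ the pair $\{i,j\}$ drawn has $v_i$ and $v_j$ nonadjacent. The chosen edge misses one of them, so every policy falls short of the bound by $2^{-O(k)}$. Discounting and normalization multiply the gap by $2^{-(k+4)}$. Run the planner with a sufficiently small $\eps=2^{-O(k)}$, and estimate its value from $2^{O(k)}$ independent runs. This decides the instance in time $2^{O(k)}N^{O(1)}$. \qed

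\end{document}
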